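# A Telescoping-Sum Proof for Parametric Closed-Loop Markov Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that choose parametric feedback policies in a shared stochastic environment play a Markov game. The main theorem of Valcarcel Macua, Zazo and Zazo (2018) states that three conditions on the second derivatives of the rewards make such a game a Markov potential game (MPG), with a Nash equilibrium that solves a single optimal control problem (OCP). As printed, this statement is false: we give a game that meets every hypothesis and has no equilibrium. We prove the theorem under the first-order condition that the original argument actually uses. The proof is one telescoping identity followed by a geometric series, and it needs no multipliers, Euler–Lagrange equations or theory of conservative fields. We also show that, outside degenerate cases, the corrected hypotheses are necessary for the rewards to determine a potential that is valid for all dynamics.

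## 1 Introduction

In a stochastic dynamic game, several agents steer one state and each collects its own discounted reward. Under a *closed-loop* policy, an agent's action is a function of the current state. A deviation by one agent therefore changes the future states and, through them, the future actions of all the others. In a *Markov potential game* (MPG), the gain from any such deviation is measured by one common objective, so that an equilibrium can be computed from a single optimal control problem (OCP).

Valcarcel Macua, Zazo and Zazo (2018), henceforth VZZ, proposed a test for this property that applies to parametric policies, nonconvex rewards and coupled constraints. Their Theorem 1 gives conditions on the rewards, expresses the potential as a line integral, and concludes that the solution of the OCP is an equilibrium. Its proof follows the open-loop analysis of Zazo et al. (2016) and compares infinite systems of Karush–Kuhn–Tucker (KKT) conditions.

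Later work made one step of this reasoning elementary. Once each return is known to be a common term plus a term that the agent cannot affect, a maximizer of the common term is an equilibrium. See Leonardos et al. (2021, Prop. 3.2), Guo and Zhang (2023, Prop. 2.1 and Theorem 2.2) and, for constrained open-loop games, Bhatt et al. (2023). The static form of this decomposition goes back to Slade (1994) and Facchini et al. (1997). These arguments leave the common term to be constructed. Guo and Zhang (2023, Theorem 3.2) construct it from the instantaneous costs by integration, for games with decoupled dynamics. We know of no other proof of the theorem of VZZ in its own setting.

In this work, we write the potential as a finite sum of rewards and read the whole theorem off one identity. The ingredients have precedents. Summing payoff increments along a path on which one agent moves at a time is due to Monderer and Shapley (1996), as is the cross-derivative test for static games; see also Arefizadeh et al. (2024). Our condition on the state is the *state transitivity* of Mguni et al. (2021, Def. 2), imposed at fixed policy parameters instead of fixed actions. Our main counterexample is a smooth version of the matching-pennies game of Leonardos et al. (2021, Example 1). They, and Zhang et al. (2021), observed that a potential at every state does not make a game an MPG.

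**Summary of contributions.** *i)* We show that Theorem 1 of VZZ is false as printed, so we do not claim to prove that wording. *ii)* We give a short, self-contained proof of the corrected theorem, covering the potential property, the equilibrium property and the line integral. *iii)* We show that the corrected conditions on the rewards cannot be weakened if the dynamics are to remain arbitrary.

## 2 Problem Setting for Parametric Markov Games

The agents are $\mathcal N=\{1,\dots,N\}$, the state set is $\mathbb X\subseteq\mathbb R^S$, and the discount factor is $\gamma\in(0,1)$. Agent $k$ chooses a parameter $w_k\in\mathbb W_k\subseteq\mathbb R^{W_k}$ and plays $\pi_k(x,w_k)\in\mathbb A_k\subseteq\mathbb R^{A_k}$ in state $x$. We write $w=(w_k,w_{-k})\in\mathbb W=\prod_k\mathbb W_k$ and $\pi(x,w)=(\pi_k(x,w_k))_{k\in\mathcal N}$. The states and the mean rewards are

$$
\boldsymbol x_{i+1}=f(\boldsymbol x_i,\pi(\boldsymbol x_i,w),\boldsymbol\theta_i),
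\qquad
R_k(x,w)\triangleq\mathbb E\big[r_k(x,\pi(x,w),\boldsymbol\sigma_k)\big],
\tag{1}
$$

where the laws of the noises $\boldsymbol\theta_i$ and $\boldsymbol\sigma_k$ may depend on the current state and action. For a function $h$ on $\mathbb X\times\mathbb W$, let

$$
V[h](x_0,w)\triangleq\mathbb E\Big[\sum_{i=0}^\infty\gamma^i\,h(\boldsymbol x_i,w)\Big],
\tag{2}
$$

taken along the trajectory that $w$ generates from $x_0$. The return of agent $k$ is $V[R_k]$. Returns are taken to be finite, as the definition of an MPG presupposes.

Let $\mathbb F(x_0)$ be the set of $w\in\mathbb W$ whose trajectory satisfies the shared constraints $g(\boldsymbol x_i,\pi(\boldsymbol x_i,w))\le0$ almost surely for all $i$. The game is

$$
\mathcal G:\quad\forall k\in\mathcal N\qquad
\underset{w_k}{\text{maximize}}\;\;V[R_k](x_0,w)\quad\text{s.t.}\quad w\in\mathbb F(x_0).
\tag{3}
$$

**Definition 1.** A vector $w^\star\in\mathbb F(x_0)$ is a *parametric closed-loop Nash equilibrium* (PCL-NE) from $x_0$ if, for every $k\in\mathcal N$,

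$$
V[R_k](x_0,w^\star)\ge V[R_k](x_0,v)\qquad\text{for all } v\in\mathbb F(x_0)\text{ with }v_{-k}=w^\star_{-k}.
\tag{4}
$$

We use two assumptions.

**Assumption 1.** $\mathbb X$ and $\mathbb W$ are nonempty convex sets.

**Assumption 2.** Each $R_k$ is of class $C^2$ on $\mathbb X\times\mathbb W$.

VZZ make two more. Their third asks that $f$ and $g$ be $C^1$ and satisfy a constraint qualification. Their fourth asks that the rewards be proper, with nonempty bounded superlevel sets of state-action pairs at some level. Our Theorem 1 needs neither.

## 3 The KKT Approach and Its Gap

Theorem 1 of VZZ imposes the following conditions for all $k,j\in\mathcal N$:

$$
\nabla_{w_j}\nabla_xR_k=\nabla_{w_k}\nabla_xR_j,
\tag{5}
$$

$$
\nabla_x\nabla_xR_k=\nabla_x\nabla_xR_j,
\tag{6}
$$

$$
\nabla_{w_j}\nabla_{w_k}(R_k-R_j)=0.
\tag{7}
$$

In (7), we have ordered the derivatives so that matching entries are compared. VZZ write the expectations outside the derivatives, and we read their conditions as conditions on the mean rewards. The two forms agree when the noise law is fixed and differentiation commutes with expectation. If the law varies and is not differentiated, the choice $r_k=\boldsymbol\sigma_k$ makes the conditions vacuous.

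The original proof derives a KKT system for each agent and another for an OCP with reward $J$. It observes that the systems coincide, with equal multipliers, when

$$
\nabla_xR_k=\nabla_xJ,\qquad\nabla_{w_k}R_k=\nabla_{w_k}J,\qquad\forall k\in\mathcal N.
\tag{8}
$$

It then appeals to the theory of conservative fields to identify (8) with (5)–(7).

This last step fails, because second derivatives cannot detect terms that are linear in $x$. The rewards $R_1=x$ and $R_2=-x$ satisfy (5)–(7) but not (8). Example 1 in Appendix A completes them to a game that satisfies all four assumptions, is not an MPG, and has no PCL-NE. A first-order condition must therefore be added.

Three smaller points also affect the statement.

*i) Initial state.* VZZ require (4) at every $x_0$ simultaneously. Even with one agent, no such parameter need exist (Example 2). A solution of the OCP gives an equilibrium from the initial states at which it solves the OCP.

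*ii) Existence.* VZZ note that their theorem presupposes a solution of the OCP, and they address existence in a separate proposition. Their assumptions do not guarantee it (Example 2), so we give sufficient conditions in Proposition 1.

*iii) Line integral.* Their displayed formula repeats the state term once per agent, and it pairs derivatives in the action with increments of the parameter. We use the integral of the field (8), which is the one in their proof and which gives the potential in their fish-war example.

## 4 Closed-Loop Potentials by Telescoping

We first define the potential and the associated control problem.

**Definition 2.** Game $\mathcal G$ is an *MPG with potential* $J:\mathbb X\times\mathbb W\to\mathbb R$ if

$$
V[R_k](x_0,w)-V[R_k](x_0,v)=V[J](x_0,w)-V[J](x_0,v)
\tag{9}
$$

for all $k\in\mathcal N$, all $x_0\in\mathbb X$, and all $w,v\in\mathbb W$ with $w_{-k}=v_{-k}$.

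The associated OCP is

$$
\mathcal P(x_0):\qquad\underset{w\in\mathbb F(x_0)}{\text{maximize}}\;\;V[J](x_0,w).
\tag{10}
$$

To construct $J$, fix any $\bar w\in\mathbb W$ and pass from $\bar w$ to $w$ one agent at a time. Let $w^j\triangleq(w_1,\dots,w_j,\bar w_{j+1},\dots,\bar w_N)$, so that $w^0=\bar w$ and $w^N=w$. Then add up the gains of the agents as they move:

$$
J(x,w)\triangleq R_1(x,\bar w)+\sum_{j=1}^N\big[R_j(x,w^j)-R_j(x,w^{j-1})\big].
\tag{11}
$$

The main result is the following (proof in Appendix B).

**Theorem 1.** *Suppose that Assumptions 1–2 and condition (7) hold, and let $\Theta_k\triangleq R_k-J$.*

*i) $\Theta_k$ does not depend on $w_k$.*

*ii) Suppose also that*

$$
\nabla_xR_k=\nabla_xR_j,\qquad\forall k,j\in\mathcal N.
\tag{12}
$$

*Then $\Theta_k$ depends on $w_{-k}$ only and, for any dynamics and constraints,*

$$
V[R_k](x_0,w)=V[J](x_0,w)+\frac{\Theta_k(w_{-k})}{1-\gamma}.
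\tag{13}
$$

*Game $\mathcal G$ is an MPG with potential $J$, and every solution of $\mathcal P(x_0)$ is a PCL-NE from $x_0$. Moreover, for every piecewise smooth path $(\eta,\xi):[0,1]\to\mathbb X\times\mathbb W$ that ends at $(x,w)$,*

$$
J(x,w)=J(\eta(0),\xi(0))+\int_0^1\Big(\nabla_xR_1(\eta,\xi)^\top\frac{d\eta}{dz}+\sum_{k\in\mathcal N}\nabla_{w_k}R_k(\eta,\xi)^\top\frac{d\xi_k}{dz}\Big)\,dz.
\tag{14}
$$

Part *i)* uses only printed hypotheses. The definition of an MPG in VZZ uses one symbol for the states under $w$ and under $v$. If it is read as comparing the two parameters along one common state sequence, then part *i)* proves it term by term. Example 1 shows that this property alone does not yield an equilibrium.

The hypotheses of part *ii)* are exactly those on which the KKT argument rests. Indeed, if some $J$ satisfies (8), then (12) is immediate and (7) follows from the symmetry of the Hessian of $J$. Conversely, part *ii)* gives (8).

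Conditions (5) and (6) can be dropped. Condition (6) follows from (12). Condition (5) is not needed, and it even excludes the cooperative game $R_1=R_2=xw_1$.

In VZZ, the potential is determined by the rewards and the policy family, with no reference to the dynamics. The next result shows that no theorem of this kind can have weaker hypotheses than (7) and (12) (proof in Appendix C).

**Theorem 2.** *Suppose that Assumptions 1–2 hold, that $\mathbb X$ and $\mathbb W$ have nonempty interior, and that each agent's family contains at least two different policies. If one function $\tilde J$ is a potential for every smooth deterministic transition function with finite returns, then (7) and (12) hold, and $\tilde J$ differs from (11) by a constant.*

Particular dynamics may admit further potentials, as in the decoupled games of Guo and Zhang (2023).

We close the section with conditions under which the OCP has a solution (proof in Appendix D).

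**Proposition 1.** *In the setting of Theorem 1 ii), let $\mathbb W$ be compact and $R_1$ bounded above. Let $\pi$, $g$ and each $f(\cdot,\cdot,\theta)$ be continuous, and let the $\boldsymbol\theta_i$ be i.i.d. with a fixed law. If $\mathbb F(x_0)\neq\emptyset$, then $\mathcal P(x_0)$ has a solution, and hence $\mathcal G$ has a PCL-NE from $x_0$.*

## 5 Application

We apply Theorem 1 to the fish war of Levhari and Mirman (1980), which VZZ solve through its KKT system. Take $\mathbb X=(0,1]$, $\mathbb W_k=(0,1/N)$, $\pi_k(x,w_k)=w_kx$ and $0<\alpha<1$. With $s=\sum_kw_k$, the rewards and dynamics are

$$
R_k=\log x+\log w_k,\qquad x_{i+1}=\big((1-s)x_i\big)^\alpha.
$$

Conditions (7) and (12) hold, and (11) gives $J=\log x+\sum_k\log w_k$ up to a constant. Summing the recursion $\log x_{i+1}=\alpha\log x_i+\alpha\log(1-s)$, we obtain

$$
V[J](x_0,w)=\frac{\log x_0}{1-\alpha\gamma}+\frac{c\log(1-s)+\sum_k\log w_k}{1-\gamma},
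\qquad c\triangleq\frac{\alpha\gamma}{1-\alpha\gamma}.
$$

This function is strictly concave in $w$, and its gradient vanishes at $w_k=1/(N+c)$. The maximizer does not involve $x_0$, so it is a PCL-NE from every initial state. It agrees with the known solution.

## 6 Conclusions

The second-order conditions of VZZ do not imply that a parametric game has an equilibrium. When the agents also have the same state gradient, a telescoping sum shows that each reward differs from the potential by a function of the other agents' parameters alone. This difference is constant along every trajectory, so the dynamics and the constraints need no analysis. Theorem 2 shows that, in nondegenerate games, every potential that is valid for all dynamics arises in this way.

## Appendix A. Examples: Failure of the Printed Statement

**Example 1.** Let $N=2$, $\mathbb X=(-1,2)$, $\mathbb A_k=\mathbb W_k=[0,1]$, and

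$$
\pi_k(x,w_k)=w_k,\qquad f(x,a)=(a_1-a_2)^2,\qquad g\equiv-1,\qquad r_1=x,\qquad r_2=-x.
$$

The data are polynomials on bounded convex sets, and the superlevel sets at level $-2$ are nonempty and bounded. The constraint $g$ is never active, and the equations $x_{i+1}-f=0$ have the identity as their Jacobian in $(x_1,x_2,\dots)$. Thus all four assumptions of VZZ hold. Every second derivative of the rewards vanishes, so (5)–(7) hold as well.

The returns are

$$
V[R_1]=-V[R_2]=x_0+\frac{\gamma}{1-\gamma}(w_1-w_2)^2.
$$

If $w_1\ne w_2$, agent 2 gains by copying agent 1. If $w_1=w_2$, agent 1 gains by moving away. Hence there is no PCL-NE from any $x_0$.

Along the cycle $(0,0)\to(1,0)\to(1,1)\to(0,1)\to(0,0)$, the agent that moves gains at every step. Under (9), $V[J]$ would increase strictly around a closed cycle. Hence the game is not an MPG.

Richer policies do not restore an equilibrium. Let both agents use any one family of policies with values in $[0,1]$, not all equal at $x_0$. Agent 2 can force $x_i=0$ for all $i\ge1$ by copying, so an equilibrium must have $V[R_1]\le x_0$. But agent 1 can always make $x_1>0$, and all later states are nonnegative, so it can obtain more than $x_0$. △

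**Example 2.** Let $N=1$, $\mathbb X=(0,1)$, $\mathbb A_1=[-1,1]$, $f(x,a)=x$ and $g\equiv-1$. In both of the following cases, the four assumptions and conditions (5)–(7) and (12) hold.

*i)* Take $\mathbb W=[-1,1]$, $\pi(x,w)=w$ and $r_1=-(a-x)^2$. The only optimal parameter from $x_0$ is $w=x_0$, so no parameter is optimal from every initial state.

*ii)* Take $\mathbb W=\mathbb R$, $\pi(x,w)=\tanh w$ and $r_1=a$. The return $\tanh(w)/(1-\gamma)$ has no maximizer. △

## Appendix B. Proof of Theorem 1

Since $\mathbb X$ and the $\mathbb W_k$ are convex, a function whose gradient in one of these blocks vanishes identically does not depend on that block.

Fix $k$ and put $D_j\triangleq R_k-R_j$. Subtracting (11) from the telescoping sum $R_k(x,w)=R_k(x,\bar w)+\sum_j[R_k(x,w^j)-R_k(x,w^{j-1})]$ gives

$$
\Theta_k(x,w)=D_1(x,\bar w)+\sum_{j=1}^N\big[D_j(x,w^j)-D_j(x,w^{j-1})\big].
\tag{15}
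$$

*i)* The first term and the brackets with $j<k$ do not contain $w_k$. The bracket with $j=k$ vanishes because $D_k=0$. For $j>k$, the gradient of the bracket in $w_k$ is $\nabla_{w_k}D_j(x,w^j)-\nabla_{w_k}D_j(x,w^{j-1})$. This is zero, because the two points differ only in block $j$ and, by (7), $\nabla_{w_k}D_j$ does not depend on that block. Hence $\Theta_k$ does not depend on $w_k$.

*ii)* By (12), no $D_j$ depends on $x$, so neither does (15). Thus

$$
R_k(x,w)=J(x,w)+\Theta_k(w_{-k}).
\tag{16}
$$

Summing (16) along the trajectory with weights $\gamma^i$ and taking expectations gives (13). A deviation by agent $k$ leaves the last term of (13) unchanged, which is (9). If $w^\star$ solves $\mathcal P(x_0)$, then no feasible deviation increases $V[J]$, and so by (9) none increases the return of the deviating agent. This is (4).

Finally, differentiating (16) gives (8). The integrand in (14) is therefore $\frac{d}{dz}J(\eta(z),\xi(z))$, and (14) follows. ∎

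## Appendix C. Proof of Theorem 2

Put $\tilde\Theta_k\triangleq R_k-\tilde J$. By (9), $V[\tilde\Theta_k]$ does not depend on $w_k$ under any of the admitted dynamics. We use two transition functions. Both keep every trajectory in a compact segment of $\mathbb X$, so their returns are finite.

First take $f(x,a)=x$. Then $V[\tilde\Theta_k](x,w)=\tilde\Theta_k(x,w)/(1-\gamma)$, so we may write $\tilde\Theta_k=\tilde\Theta_k(x,w_{-k})$.

Next choose $\bar x\in\mathbb X$ and $u_k,v_k\in\mathbb W_k$ with $\pi_k(\bar x,u_k)\ne\pi_k(\bar x,v_k)$. Let $\rho:\mathbb R^{A_k}\to[0,1]$ be smooth, equal to $1$ at the first of these actions and to $0$ at the second. Given any $y\in\mathbb X$, take

$$
f(x,a)=y+\rho(a_k)(x-y),
$$

which lies in $\mathbb X$ by convexity. Start from $\bar x$. Under $(u_k,w_{-k})$ the state stays at $\bar x$, while under $(v_k,w_{-k})$ it moves to $y$ and stays there. The two values of $V[\tilde\Theta_k]$ are equal, so

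$$
\frac{\gamma}{1-\gamma}\big[\tilde\Theta_k(\bar x,w_{-k})-\tilde\Theta_k(y,w_{-k})\big]=0.
$$

Hence $\tilde\Theta_k$ depends on $w_{-k}$ only, and

$$
R_k-R_j=\tilde\Theta_k(w_{-k})-\tilde\Theta_j(w_{-j}).
$$

This function does not depend on $x$, and its difference quotients in $w_k$ do not depend on $w_j$. Therefore (12) and (7) hold in the interior of $\mathbb X\times\mathbb W$, and by continuity on the whole set.

Theorem 1 now shows that $\tilde J-J=\Theta_k-\tilde\Theta_k$ depends on neither $x$ nor $w_k$. Since this holds for every $k$, the difference is constant. ∎

## Appendix D. Proof of Proposition 1

Generate the trajectories of all parameters from one noise sequence. By induction on $i$, the state $\boldsymbol x_i(w)$ is continuous in $w$ for every realization of the noise.

Take a maximizing sequence $w^{(n)}\in\mathbb F(x_0)$. By compactness, we may assume that it converges to some $w^\star\in\mathbb W$. Outside a countable union of null sets, the constraints hold for all $n$ and $i$. They pass to the limit by continuity, so $w^\star\in\mathbb F(x_0)$.

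The function $J=R_1-\Theta_1$ is continuous. It is also bounded above, because $\Theta_1$ is continuous and depends only on a variable in a compact set. Fatou's lemma, applied to $\sup J-J\ge0$, gives

$$
V[J](x_0,w^\star)\ge\limsup_{n\to\infty}V[J](x_0,w^{(n)}).
$$

Thus $w^\star$ solves $\mathcal P(x_0)$, and by Theorem 1 it is a PCL-NE from $x_0$. ∎
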